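\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newenvironment{Proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\title{Model Averaging for Over-Parameterized Networks\\ beyond the Lazy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In model averaging, each node trains on its own data and a server averages the results. For convex losses with a common minimizer, this converges however long the nodes train. We study the same question for networks that move far from their initialization. Our starting point is that certain quantities conserved by local training are increased by averaging, by an amount that measures the disagreement between nodes. For ReLU networks of any depth whose output weights start out dominant, every bounded run therefore reaches consensus. For two-layer linear networks we find a width threshold. If the width exceeds the rank of the data, model averaging converges linearly from almost every initialization, for any amount of local training. If the width is below the rank, it can fail on an open set of initializations even though a common minimizer exists. We also prove global convergence for diagonal networks of every depth, and for two-layer leaky ReLU networks on separable data. Finally, we show that local training has a price. At depth $L$ it can raise the number of communication rounds to the $L$-th power, which is tight, and beyond a sharp threshold it can turn a sparse solution into a memorizing one.
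\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that $m$ nodes wish to minimize
\begin{equation}
f(\theta)=\tfrac1m\sum_{i=1}^m f_i(\theta),
\end{equation}
where $f_i$ is the training loss on the data of node $i$, normalized to have minimum value $0$. Model averaging, also called FedAvg~\cite{mcmahan}, alternates between local training for a time $T_i$ and averaging of the parameters. Zhang and Li~\cite{zhangli} raised two questions about this method:
\begin{itemize}
\item \textbf{Question 1}: \emph{Is convergence preserved for every $T_i$, including $T_i=\infty$?}
\item \textbf{Question 2}: \emph{Does longer local training always save communication?}
\end{itemize}
They argued that over-parameterization makes both answers positive, and they modeled it as follows.
\begin{Assumption}
\label{ass:int}
The optimal sets $S_i=\{\theta: f_i(\theta)=0\}$ have a non-empty intersection $S$.
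\end{Assumption}
Their theorems cover convex losses, and quasi-convex losses with affine optimal sets. For networks, which motivated the assumption, they gave experimental evidence.

The convex theory has since been sharpened~\cite{koloskova,qin,patel}, and for linear models the limit has been identified through parallel projections~\cite{zhu}. Convergence proofs for networks~\cite{huang,deng,song} keep the parameters close to their initial values, as in the lazy regime of~\cite{chizat}. Ma and Obuchi~\cite{ma} leave this regime, but use unconstrained features and replace local training by a selection rule. The difficulty is that after long local training the nodes are far apart, and the average of distant minimizers of non-convex losses can be a poor model. We know of no earlier global convergence theorem for networks that allows both unlimited local training and arbitrarily small initialization.

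In this paper we prove such theorems by using the symmetries of the network. If a neuron has outgoing weight $a$ and incoming weights $w$, gradient flow conserves $a^2-\|w\|^2$, whatever the data~\cite{duhulee,arora}. When this quantity is positive, all nodes return points on one sheet of a hyperboloid. Their average lies inside that sheet, so every disagreement increases $a^2-\|w\|^2$ permanently. Hence either the disagreement dies out or the weights grow without bound. The cone $|a|\ge\|w\|$ was used for a single gradient flow by Wojtowytsch~\cite{woj}, and Min et al.~\cite{min} derived rates for a single flow from imbalance between layers. What we add is the effect of averaging and its consequences.

For Question 1, we prove this alternative for ReLU networks of any depth (Theorem~\ref{th:relu}). We then exclude unbounded growth, and obtain global convergence, for three families: two-layer leaky ReLU classifiers (Theorem~\ref{th:leaky}), wide two-layer linear networks (Theorem~\ref{th:wide}) and diagonal networks of any depth (Theorem~\ref{th:diag}). Assumption~\ref{ass:int} alone is not enough. A linear network needs only one hidden neuron to interpolate, but model averaging can fail at every width below the rank of the data (Theorem~\ref{th:narrow}). For Question 2 the answer is negative, and we determine by how much for diagonal networks (Theorem~\ref{th:rounds}). We also describe the solution that is selected (Theorems~\ref{th:bias} and~\ref{th:threshold}).

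All our networks have a scalar output, and local training is modeled by gradient flow. The convergence theorems for linear and diagonal networks are also proved for gradient descent (GD), with a constant step size that does not shrink as local training gets longer.

\textit{Notation}: $\|\cdot\|$ is the Euclidean or Frobenius norm. For vectors $v^1,\dots,v^m$ with mean $\bar v$, we write
\[
\Var(v)=\tfrac1m\sum_i\|v^i\|^2-\|\bar v\|^2=\tfrac1{2m^2}\sum_{i,i'}\|v^i-v^{i'}\|^2 .
\]
The positive constants $c,C$ may change from line to line. Unless we say otherwise, they do not depend on the round or on the schedule of local training times.

\section{ReLU Cases}
\label{sec:relu}
We study Alg~\ref{alg}. A number $T_{\min}>0$ is fixed throughout, and a \emph{schedule} is any choice of times $T_{i,n}\in[T_{\min},\infty]$. The symbol $\partial$ denotes the Clarke subdifferential. If $T_{i,n}=\infty$, the node returns the limit of its trajectory. This limit is assumed to exist in Theorem~\ref{th:relu} and is shown to exist everywhere else. The \emph{disagreement} in round $n$ is $D_n=\frac1m\sum_i\|\theta_n^i-\theta_{n+1}\|^2$.

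\begin{algorithm}[ht]
\caption{Model Averaging with Arbitrary Local Training}
\label{alg}
\begin{algorithmic}[1]
\item[\textbf{Node $i=1,\dots,m$:}]
\STATE follow $\dot\theta\in-\partial f_i(\theta)$ from $\theta_n$ for time $T_{i,n}$
\STATE send the endpoint $\theta_n^i$ to the server
\item[\textbf{Server:}]
\STATE set $\theta_{n+1}=\frac1m\sum_i\theta_n^i$
\end{algorithmic}
\end{algorithm}

The following lemma is a quantitative form of the reverse triangle inequality in Minkowski space.

\begin{Lemma}
\label{lm:cone}
Let $(a^i,w^i)$, $i=1,\dots,m$, satisfy $0<a^i\le R$ and $(a^i)^2-\|w^i\|^2=\tau^2>0$. Then
\[
\bar a^2-\|\bar w\|^2\ \ge\ \tau^2\exp\Big(\frac{\Var(a)+\Var(w)}{4R^2}\Big).
\]
\end{Lemma}
\begin{Proof}
On the ball $\|w\|^2\le R^2-\tau^2$, the map $w\mapsto\sqrt{\tau^2+\|w\|^2}$ has Lipschitz constant $\sqrt{1-\tau^2/R^2}$. Hence $\Var(a)\le(1-\tau^2/R^2)\Var(w)$, and
\[
\bar a^2-\|\bar w\|^2=\tau^2-\Var(a)+\Var(w)\ge\tau^2\big(1+\Var(w)/R^2\big).
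\]
Now use $\Var(a)\le\Var(w)\le R^2$ and $1+t\ge e^{t/2}$ for $t\in[0,1]$.
\end{Proof}

\subsection{Consensus for the General ReLU Case}
Consider a fully connected network with $L\ge2$ layers and activation $\sigma(t)=\max(t,\gamma t)$, where $0\le\gamma\le1$. The hidden layers have arbitrary widths and may have biases. There is no output bias. Each $f_i$ is a locally Lipschitz function of the predictions on the data of node $i$. The last hidden layer has $h$ neurons, and neuron $j$ has outgoing weight $a_j$ and incoming weights $w_j$, bias included.

\begin{Assumption}
\label{ass:cone}
At initialization, $|a_j|>\|w_j\|$ for every $j$. We write $\tau_j=\sqrt{a_j^2-\|w_j\|^2}$ for the initial values.
\end{Assumption}
Any network with non-zero output weights can be rescaled to satisfy this without changing its function. The assumption places no restriction on the overall scale.

\begin{Theorem}
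\label{th:relu}
Let Assumption~\ref{ass:cone} hold, and consider any schedule.
\begin{enumerate}
\item[(i)] If $\theta_0$ and all $\theta_n^i$ with $n<N$ have norm at most $R$, then
\[
\sum_{n<N}D_n\le 8LhR^2\log\frac{R}{\min_j\tau_j}+2L^2R^2 .
\]
\item[(ii)] Suppose that local training makes progress, in the sense that $f_i(\theta_n^i)\le qf_i(\theta_n)$ for all $i,n$ and some $q<1$. Then $f(\theta_n)\to0$, or the sequence $(\theta_n)$ is unbounded.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Suppose that $f_i$ is invariant under $(u,v)\mapsto(e^tu,e^{-t}v)$, where $u$ and $v$ are disjoint groups of parameters. Then $\ip{u}{g_u}=\ip{v}{g_v}$ for $g=\nabla f_i$ at each point of differentiability. Taking limits and convex combinations extends this to all $g\in\partial f_i$. So $\|u\|^2-\|v\|^2$ is constant during local training.

This applies to $(a_j,w_j)$. By Lemma~\ref{lm:cone} and induction, $a_j$ keeps its sign and $a_j^2-\|w_j\|^2$ never decreases. Since this quantity is at most $R^2$, the variances of $(a_j,w_j)$ over the first $N$ rounds sum to at most $8R^2\log(R/\tau_j)$.

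Let $W_l$ be the weight matrix of layer $l$, and let $\tilde W_l$ be this matrix together with its bias. Local training also conserves $\|\tilde W_l\|^2-\|W_{l+1}\|^2$. Averaging changes this quantity by $\Var(W_{l+1})-\Var(\tilde W_l)$, and it stays in $[-R^2,R^2]$. Therefore
\[
\sum_{n<N}\Var(\tilde W_l)\le\sum_{n<N}\Var(\tilde W_{l+1})+2R^2 .
\]
Going down through the layers and summing proves (i).

For (ii), let $(\theta_n)$ be bounded. The $m$ local values of $a_j$ have the same sign, so each is at most $m$ times their mean in absolute value. The conserved quantities then bound the local models layer by layer. Thus $D_n\to0$ by (i). By Lipschitz continuity, $f(\theta_{n+1})\le qf(\theta_n)+C\sqrt{D_n}$, and so $f(\theta_n)\to0$.
\end{Proof}

\paragraph{Remark:} (1) The bound in (i) involves no heterogeneity constant, kernel eigenvalue or training time. For the square loss and nodes that fit their data exactly, $f(\theta_{n+1})\le C(R)D_n$. A bounded run then has $\min_{n\le N}f(\theta_n)=O(1/N)$, as in the convex case. (2) Under the hypothesis of (ii), there are no fixed points or cycles of positive loss in the region of Assumption~\ref{ass:cone}. If Assumption~\ref{ass:int} fails, the weights must be unbounded. This differs from convex models, which settle at a biased fixed point~\cite{pathak}. (3) We do not prove boundedness for general ReLU networks. The remaining convergence theorems need no such hypothesis.

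\subsection{Global Convergence for the Leaky ReLU Case}
Take $L=2$ and $\gamma>0$, so that $F(\theta,x)=\sum_ja_j\sigma(\ip{w_j}{x})$. Let $f_i=\frac12\sum\max(0,1-yF(\theta,x))^2$, summed over the samples $(x,y)$ of node $i$, where $y=\pm1$. We combine Lemma~\ref{lm:cone} with the perceptron argument of Brutzkus et al.~\cite{brutzkus}, who kept the output layer fixed.

\begin{Theorem}
\label{th:leaky}
Let the pooled data be linearly separable and let Assumption~\ref{ass:cone} hold. For every width and every schedule, $\theta_n$ converges to a point of $S$.
\end{Theorem}
\begin{Proof}
Choose $v$ with $y\ip vx\ge1$ for all samples. As above, $a_j$ keeps its sign and $|a_j|\ge\tau_j$ at all times. Let $\theta^*$ have zero output weights and incoming weights $4\operatorname{sign}(a_j)v/(\gamma\sum_l\tau_l)$.

Each element of $\partial f_i(\theta)$ has the form $-\sum ryg$, summed over samples, with $r=\max(0,1-yF)$. The components of $g$ are $\sigma(\ip{w_j}x)$ and $a_js_jx$, where $s_j\in\partial\sigma(\ip{w_j}x)\subset[\gamma,1]$. Hence $\ip g\theta=2F$ and $y\ip g{\theta^*}\ge4$. Since $yF<1$ whenever $r>0$,
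\[
\tfrac{d}{dt}\|\theta-\theta^*\|^2\le2\sum r\,(2yF-4)\le-4\sum r .
\]
By convexity of $\|\cdot-\theta^*\|^2$, all trajectories stay in one ball, and the integrals $\int\sum r\,dt$ have a finite sum over all nodes and rounds. On this ball $\|\dot\theta\|\le C\sum r$, so the trajectories have finite total length. Thus the local limits exist, $\theta_n$ converges to some $\theta_\infty$, and the local trajectories shrink to $\theta_\infty$. Each of them lasts at least $T_{\min}$, so every $r$ vanishes at $\theta_\infty$.
\end{Proof}

\section{Two-Layer Linear Cases}
\label{sec:linear}
Let $\theta=(a,B)\in\R^h\times\R^{h\times d}$ and
\[
\beta(\theta)=B^\top a,\qquad f_i(\theta)=\tfrac12\|X_i\beta(\theta)-y_i\|^2 .
\]
We take $y_i$ in the range of $X_i$, since projecting it there changes $f_i$ only by a constant. Let $d_0\le d$ be the rank of the pooled inputs. Assumption~\ref{ass:int} says that the pooled linear system is consistent, and so it does not depend on the width $h\ge1$.

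\subsection{Linear Convergence Rate for the Wide Case}
\begin{Theorem}
\label{th:wide}
Let $h>d_0$. For almost every $\theta_0$ the following hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:int}, there are $C$ and $\rho<1$, depending only on the data, $\theta_0$ and $T_{\min}$, such that for every schedule $\theta_n$ converges to some $\theta_\infty\in S$, with $\|\theta_n-\theta_\infty\|\le C\rho^n$.
\item[(ii)] If Assumption~\ref{ass:int} fails, then $(\theta_n)$ is unbounded for every schedule.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Only the restriction of $B$ to the span of the inputs moves or affects the loss. We may therefore assume $d=d_0$.

\emph{Step 1: the kernel stays well conditioned.} For almost every $\theta_0$, the vector $a$ is outside the range of $B$. Its component $v$ orthogonal to that range satisfies $\ip va>\|B^\top v\|$. This condition is open in $v$, so it holds for some basis $v_1,\dots,v_h$ of $\R^h$.

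With $r=X_i\beta-y_i$ and $g=X_i^\top r$, the local flow is $\dot a=-Bg$, $\dot B=-ag^\top$. It conserves each $\ip{v_j}a^2-\|B^\top v_j\|^2$, so Lemma~\ref{lm:cone} applies to the pairs $(\ip{v_j}a,B^\top v_j)$. It follows that $\|a\|\ge c$ and $\|B\|\le C\|a\|$ along all trajectories. Hence
\[
\dot\beta=-KX_i^\top r,\qquad K=\|a\|^2I+B^\top B,\qquad c\|\theta\|^2I\preceq K\preceq\|\theta\|^2I .
\]
Since $r$ lies in the range of $X_i$,
\begin{equation}
\label{eq:decay}
c\|\theta\|^2\|r\|\le-\tfrac d{dt}\|r\|\le C\|\theta\|^2\|r\| .
\end{equation}
In particular, each local phase multiplies $\|r\|$ by at most a fixed $q<1$.

\emph{Step 2: the norm grows only when the loss is bounded.} By homogeneity,
\[
\tfrac d{dt}\|\theta\|^4=-8\|\theta\|^2\big(\|r\|^2+\ip r{y_i}\big)\le c\,\tfrac d{dt}\|r\|^2-C\,\tfrac d{dt}\|r\| ,
\]
where we used both sides of \eqref{eq:decay}. So each local trajectory is bounded, and it converges because $r$ decays exponentially. Integrating, and using the convexity of $\|\cdot\|^4$, we get
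\begin{equation}
\label{eq:norm}
\|\theta_{n+1}\|^4\le\tfrac1m\sum_i\|\theta_n^i\|^4\le\|\theta_n\|^4-cf(\theta_n)+C\sqrt{f(\theta_n)} .
\end{equation}

\emph{Step 3: the loss is summable while the norm is bounded.} Suppose that $\|\theta_n\|\le R$ for $n\le N$. By \eqref{eq:norm}, the local models are bounded in terms of $R$. The $h$ pairs of Step 1 form a linear coordinate system for $\theta$, so Lemma~\ref{lm:cone} gives $\sum_{n<N}D_n\le C(R)$. The triangle inequality for the residuals gives $\sqrt{f(\theta_{n+1})}\le q\sqrt{f(\theta_n)}+C(R)\sqrt{D_n}$. Taking $\ell_2$ norms in $n$, we obtain
\begin{equation}
\label{eq:sum}
\sum_{n\le N}f(\theta_n)\le C(R),
\end{equation}
with a constant independent of $N$. A bounded run therefore has a cluster point in $S$, which proves (ii).

\emph{Step 4: a small relative error gives linear convergence.} Now let Assumption~\ref{ass:int} hold. Write $\beta^*$ for the solution and $e=\beta-\beta^*$, so that $r=X_ie$ and $c\|e\|^2\le f\le C\|e\|^2$. We claim that there is $\epsilon_0>0$ with the following property. If
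\begin{equation}
\label{eq:lazy}
\|e(\theta_n)\|\le\epsilon_0\|\theta_n\|^2
\end{equation}
for some $n$, then the run converges linearly from round $n$ on.

Put $s=\|\theta_n\|$, $K_0=K(\theta_n)$ and $\|e\|_*^2=s^2\ip e{K_0^{-1}e}$. This norm is uniformly equivalent to $\|e\|$. Consider the run for as long as all trajectories stay within distance $\epsilon s$ of $\theta_n$. There $K=K_0+O(\epsilon s^2)$. In a round that starts with error $e$, \eqref{eq:decay} gives
\[
\int s^2\|r\|\,dt\le C\|X_ie\|,\qquad \int s^2\|r\|^2dt\ge c\|X_ie\|^2 .
\]
By the first bound, $\|e(t)\|\le C\|e\|$ and the trajectory has length at most $C\|e\|/s$. Moreover,
\[
\tfrac d{dt}\|e(t)\|_*^2=-2s^2\|r\|^2+O(\epsilon s^2\|e\|\|r\|).
\]
Integrate this, average over $i$, and use $\sum_i\|X_ie\|^2\ge c\|e\|^2$. For a small fixed $\epsilon$, the mean of the local errors has norm at most $(1-2\kappa)\|e\|_*$, where $\kappa>0$ is a constant. Since $\beta$ is bilinear, the error of the averaged model differs from this mean by $O(\|e\|^2/s^2)$. If $\epsilon_0$ is small, induction shows that $\|e\|_*$ contracts by the factor $1-\kappa$ in each round. The lengths of the trajectories then sum to at most $C\epsilon_0s<\epsilon s$. So the ball is never left, and the claim follows.

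\emph{Step 5: condition \eqref{eq:lazy} is reached.} Let $n_1\le\infty$ be the first round in which it holds, and let $n<n_1$. By \eqref{eq:norm}, the norm can increase in round $n$ only if $\|e(\theta_n)\|\le C$. In that case $\|\theta_n\|^2\le C/\epsilon_0$, and $\|\theta\|^4$ increases by at most $C$. Hence the run is bounded up to round $n_1$, uniformly over schedules, and \eqref{eq:sum} applies. But $f(\theta_n)\ge c\epsilon_0^2\|\theta_n\|^4\ge c$ for $n<n_1$. Therefore $n_1\le C$, which proves (i).
\end{Proof}

\begin{Corollary}
\label{cor:gd}
In the setting of Theorem~\ref{th:wide}(i), there is $\eta_0>0$, depending only on the data, $\theta_0$ and $T_{\min}$, with the following property. If each local phase consists of any number $k\in[T_{\min}/\eta,\infty]$ of GD steps of size $\eta\le\eta_0$, then $\theta_n$ converges linearly to a point of $S$.
\end{Corollary}
\begin{Proof}
The trajectories in Theorem~\ref{th:wide}(i), for all schedules, lie in one compact set $\Omega$, and $K\succeq cI$ on a compact neighborhood of $\Omega$. There a GD step has length $O(\eta\|r\|)$ and changes $e$ by $-\eta KX_i^\top r+O(\eta^2\|r\|^2)$. For small $\eta$ it multiplies $\|r\|$ by a factor in $[1-C\eta,1-c\eta]$. Step 4 therefore holds with sums in place of integrals and an extra error $O(\eta\|e\|^2)$ per round. This gives $\delta>0$, independent of $\eta$, such that a GD run converges linearly once it is within $\delta$ of $\Omega$ with $\|e\|\le\delta$.

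Once $\|r\|\le\epsilon$, both GD and the flow move by only $O(\epsilon)$ during the rest of a local phase. The flow reaches this level in a time bounded in terms of $\epsilon$, and Euler's method converges uniformly on bounded time intervals. So a round of GD is arbitrarily close to the round of the flow with times $\eta k$, uniformly in $k$, if $\eta$ is small and the starting points are close. Apply this over a fixed number of rounds after which every run of the flow has $\|e\|<\delta/2$.
\end{Proof}

\paragraph{Remark:} The initialization may be arbitrarily small, so the network does not start in the lazy regime. The proof shows that averaging takes it there. Either the nodes come to agree and the error becomes small, or their disagreement inflates the weights until \eqref{eq:lazy} holds.

\subsection{Necessity of the Width Assumption}
Centralized gradient flow on these networks reaches a global minimizer from almost every initialization, at any width~\cite{bah}. Model averaging does not. In the next example, each neuron is captured by a strong feature on which two nodes disagree. These neurons inflate faster than the network learns a weak feature that would fit all the data.

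\begin{Theorem}
\label{th:narrow}
For every $h\ge1$ and $d>h$, there are data of rank $h+1$ on $m=2h$ nodes that satisfy Assumption~\ref{ass:int} and have the following property. There is an open set of initializations, containing points of arbitrarily small norm, from which Alg~\ref{alg} with $T_{i,n}=\infty$ makes all training predictions tend to $0$ and $f(\theta_n)\to\frac12$.
\end{Theorem}
\begin{Proof}
Let $e_0,\dots,e_h$ be standard basis vectors of $\R^d$. We also write $e_1,\dots,e_h$ for the standard basis of $\R^h$. Fix a small $\epsilon>0$, depending only on $h$, and put $\omega=\sqrt{1-\epsilon^2}$. For $1\le j\le h$, node $(j,\pm)$ holds the single sample $x=\omega e_j\pm\epsilon e_0$ with label $\pm1$. The vector $\beta^*=e_0/\epsilon$ fits all samples.

\emph{One node.} With $\xi=-\int r\,dt$, the flow sends $(a,Bx)$ to
\[
(a\cosh\xi+Bx\sinh\xi,\ \ Bx\cosh\xi+a\sinh\xi),
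\]
and it leaves $B$ unchanged on $x^\perp$. If $a\ne\pm Bx$, the prediction increases strictly from $-\infty$ to $\infty$ as a function of $\xi$. The flow then converges to the unique $\xi$ that fits the label.

For a scale $s>0$, put $A=sa$, $u_j=Be_j/s$, $b=Bx/s$, $\lambda=s^{-4}$ and $\xi=\sqrt\lambda\,\zeta$. The endpoint is
\[
A'=A\cosh(\sqrt\lambda\zeta)+b\,\frac{\sinh(\sqrt\lambda\zeta)}{\sqrt\lambda},\qquad
b'=b\cosh(\sqrt\lambda\zeta)+A\sqrt\lambda\sinh(\sqrt\lambda\zeta).
\]
These expressions are analytic in $\lambda$. For label $+1$ we must solve $\ip{A'}{b'}=1$, which at $\lambda=0$ gives $\zeta=(1-\ip Ab)/\|b\|^2$. By the implicit function theorem,
\[
A'=A+P(A,b,\lambda),\qquad b'=b+\lambda G(A,b,\lambda),
\]
where $P$ and $G$ are analytic near each point $(0,e_j,0)$ and do not depend on $\epsilon$. At $\lambda=0$ we have $P=\zeta b$ and $G=\zeta A+\frac12\zeta^2b$. For label $-1$, replace $P$ by $-P(-A,b,\lambda)$ and $G$ by $G(-A,b,\lambda)$.

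\emph{One round.} Let $b_j^\pm=\omega u_j\pm\epsilon u_0$, $M=\max(\|A\|,\|u_0\|)$ and $\kappa=1/(2h\omega^2)$. Suppose that
\begin{equation}
\label{eq:trap}
M\le\epsilon,\qquad\lambda\le\epsilon,\qquad\|u_j-e_j\|\le\epsilon\quad(1\le j\le h).
\end{equation}
We have $\partial_AP(0,e_j,0)=-e_je_j^\top$ and $G(0,b,0)=b/(2\|b\|^4)$. So averaging produces the increments
\begin{align*}
\Delta A&=\tfrac1{2h}\sum_j\big[P(A,b_j^+,\lambda)-P(-A,b_j^-,\lambda)\big]=-A/h+O(\epsilon M),\\
\Delta u_0&=\tfrac{\lambda\epsilon}{2h}\sum_j\big[G(A,b_j^+,\lambda)-G(-A,b_j^-,\lambda)\big]=O(\lambda\epsilon M),\\
\Delta u_j&=\tfrac{\lambda\omega}{2h}\big[G(A,b_j^+,\lambda)+G(-A,b_j^-,\lambda)\big]=\kappa\lambda\,u_j/\|u_j\|^4+O(\lambda M+\lambda^2),
\end{align*}
with constants that depend only on $h$. Now replace the scale $s$ by $(1+\kappa\lambda)s$. If $\epsilon$ is small, the new variables satisfy
\[
M^+\le(1-\tfrac{\kappa\lambda}2)M,\qquad\lambda^+=\frac{\lambda}{(1+\kappa\lambda)^4}\le(1-\tfrac{\kappa\lambda}2)\lambda,
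\]
\[
u_j^+=\frac{1+\kappa\lambda\|u_j\|^{-4}}{1+\kappa\lambda}\,u_j+O\big(\lambda(M+\lambda)\big).
\]

\emph{All rounds.} As long as \eqref{eq:trap} holds, the first two bounds telescope to
\[
\sum_n\lambda_n(M_n+\lambda_n)\le2(M_0+\lambda_0)/\kappa .
\]
The main term of $u_j^+$ has the direction of $u_j$, and its norm is at least as close to $1$. So the direction of $u_j$ changes, and its distance to the unit sphere grows, by $O(M_0+\lambda_0)$ in total. If $M_0$, $\lambda_0$ and all $\|u_j-e_j\|$ start below a small enough multiple of $\epsilon$, then \eqref{eq:trap} holds forever. This is an open condition on $\theta_0$. Since $1/\lambda$ grows by $O(1)$ per round, $\sum_n\lambda_n=\infty$ and $M_n\to0$. The predictions $\ip A{b_j^\pm}$ thus tend to $0$.

Finally, consider the ray $a=0$, $Be_0=0$, $Be_j=se_j$, $s>0$. A round maps this ray to itself and increases $s$ by a positive continuous function of $s$. So every point of the ray enters the open set above after finitely many rounds. The round map is continuous near the ray, so the same holds on a neighborhood of each such point.
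\end{Proof}

\paragraph{Remark:} For inputs in $\R^d$, width $h>d$ thus guarantees convergence on all consistent data from almost every initialization, and no width $h<d$ does. We leave the case $h=d$ open.

\section{Beyond Two Layers}
\label{sec:diag}
A diagonal network of depth $L\ge2$ has parameters $\theta\in\R^{L\times d}$ and predictor $\beta_j(\theta)=\prod_l\theta_{lj}$. It is a standard model of feature learning~\cite{woodworth,yun}. Let $f_i(\theta)=\ell_i(\beta(\theta))$, where each $\ell_i$ is convex with a Lipschitz gradient.

\begin{Assumption}
\label{ass:diag}
Each column of $\theta_0$ has a unique entry of smallest absolute value.
\end{Assumption}
This holds for almost every $\theta_0$. Permuting the entries of a column, or flipping the signs of two of them, preserves $\beta$ and commutes with the algorithm. With $k=L-1$, we may therefore write each column as $(a_1,\dots,a_k,w)$ and assume that it starts in the open convex cone
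\[
\mathcal C=\{a_l>|w|\ \text{ for all } l\}.
\]
On $\mathcal C$ define
\[
\delta_l=a_l^2-w^2,\qquad\tau=\prod_l\delta_l^{1/(2k)},\qquad z=\int_0^w\prod_l(\delta_l+s^2)^{-1/2}\,ds .
\]
Along the vector field $\nabla\beta_j$, the $\delta_l$ of column $j$ are constant and $z$ increases at unit speed. Thus $z$ is the dual variable in the known mirror descent description of a single flow~\cite{woodworth,yun,labarriere}. Averaging changes the $\delta_l$, and hence changes the mirror map in every round. The next lemma compensates for this. Put $\Phi=-\log\tau$ if $k=1$, and $\Phi=8k(k+3)\tau^{1-k}$ if $k\ge2$.

\begin{Lemma}
\label{lm:convex}
The functions $\Phi+z$ and $\Phi-z$ are convex on $\mathcal C$. For $k\ge2$ they are non-negative.
\end{Lemma}
\begin{Proof}
For $k=1$ we have $\Phi\pm z=-\log(a_1\mp w)$. Let $k\ge2$, and write
\[
z=w\int_0^1G_t\,dt,\qquad G_t=\prod_l\prod_\pm\big(a_l\pm\sqrt{1-t^2}\,w\big)^{-1/2}.
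\]
Let dots denote derivatives along a straight line, and put $\nu=\max_{l,\pm}|\dot a_l\pm\dot w|/(a_l\pm w)$. Let $\hat a$ be the geometric mean of the $a_l$. Then $|w|\le\hat a$ and $|\dot w|\le\nu\hat a$.

Each of the $2k$ linear forms in $G_t$ is a convex combination of $a_l+w$ and $a_l-w$, so its logarithmic derivative is at most $\nu$ in absolute value. Hence $|\dot G_t|\le k\nu G_t$ and $|\ddot G_t|\le k(k+1)\nu^2G_t$. Since $\delta_l+t^2w^2\ge\max(\delta_l,t^2a_l^2)$, we also have $G_t\le\max(\tau,t\hat a)^{-k}$. Therefore
\[
\hat a\int_0^1G_t\,dt\le\int_0^\infty\max(\tau,s)^{-k}ds\le2\tau^{1-k}.
\]
It follows that $|z|\le2\tau^{1-k}\le\Phi$ and $|\ddot z|\le2k(k+3)\nu^2\tau^{1-k}=\nu^2\Phi/4$. Finally, $\log\Phi$ equals $-\frac{k-1}{2k}\sum_{l,\pm}\log(a_l\pm w)$ plus a constant. So $\ddot\Phi\ge\frac{k-1}{2k}\nu^2\Phi\ge|\ddot z|$.
\end{Proof}

\begin{Theorem}
\label{th:diag}
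Let Assumptions~\ref{ass:int} and~\ref{ass:diag} hold. For every depth and every schedule, $\theta_n$ converges to a point of $S$, and $\sum_nf(\theta_n)\le C$. The same holds for GD with any numbers of local steps between $1$ and $\infty$, provided that the step size $\eta$ is at most some $\eta_0>0$ depending only on the losses and $\theta_0$. In that case $C$ also depends on $\eta$.
\end{Theorem}
\begin{Proof}
For a common minimizer $\beta^*$ of the $\ell_i$, define on $\mathcal C^d$
\begin{equation}
\label{eq:V}
V(\theta)=\frac{\|\theta\|^2}{2L}+\sum_{j=1}^d\Big[(1+|\beta_j^*|)\,\Phi_j-\beta_j^*z_j\Big].
\end{equation}
By Lemma~\ref{lm:convex}, $V$ is convex. The bracket is at least $\Phi_j\ge0$ if $k\ge2$. If $k=1$, it is at least $\Phi_j-|\beta_j^*|\log(2\|\theta\|)$, and $\Phi_j\ge-\log\|\theta\|$. So on $\Omega=\{V\le V(\theta_0)\}$ the parameters are bounded and the $\delta_l$ are bounded away from $0$. Thus $\Omega$ is a compact convex subset of $\mathcal C^d$.

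We have $\ip{\nabla V}{\nabla\beta_j}=\beta_j-\beta_j^*$, and therefore
\begin{equation}
\label{eq:aim}
\ip{\nabla V}{\nabla f_i}=\ip{\nabla\ell_i(\beta)}{\beta-\beta^*}\ge f_i .
\end{equation}
Assume first that all local phases are finite. By \eqref{eq:aim} and convexity, the run stays in $\Omega$ and
\[
V(\theta_{n+1})\le V(\theta_n)-\tfrac1m\sum_i\int_0^{T_{i,n}}f_i\,dt .
\]
Let $R=\max_\Omega\|\theta\|$. Since $\|\nabla\ell_i\|^2\le C\ell_i$, we have $\|\nabla f_i\|^2\le Hf_i$ on $\Omega$, with $H=1+CR^{2L-2}$. So each integral is at least $f_i(\theta_n)(1-e^{-T_{\min}})/H$, and
\begin{equation}
\label{eq:total}
\sum_nf(\theta_n)\le C\,(1+R^{2L-2})\big(V(\theta_0)-\inf V\big),
\end{equation}
where $C$ does not depend on $\theta_0$.

Let $\theta_\infty\in S$ be a cluster point, and let $V_\infty$ be \eqref{eq:V} with $\beta^*=\beta(\theta_\infty)$. The function $V_\infty$ and all the functions $V-\log\delta_{l,j}$ are convex and satisfy \eqref{eq:aim}. Like $V$, they converge along the run. So all cluster points share the values of $V_\infty$ and of every $\delta_{l,j}$. For fixed $\delta$, the coordinate $\beta_j$ increases strictly with $z_j$, and $\partial V_\infty/\partial z_j=\beta_j-\beta_j(\theta_\infty)$. Hence $\theta_\infty$ is the unique minimizer of $V_\infty$ among points with this $\delta$, and it is the only cluster point.

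For GD, fix a compact neighborhood of $\Omega$ in $\mathcal C^d$. On it, all the functions just used have Hessians bounded by some $H'$, uniformly over the possible $\theta_\infty\in\Omega$. Take $\eta_0\le1/(HH')$ so small that steps from $\Omega$ stay in this neighborhood. By \eqref{eq:aim}, a step decreases each of these functions by at least $\eta f_i/2$. The argument then proceeds as before.

Applied to a single node, the result shows that local training converges to a point of $S_i$. Infinite phases are therefore well defined, and the inequalities above pass to the limit.
\end{Proof}

\paragraph{Remark:} The function $V$ takes the place of the squared distance in Lemma 1 of~\cite{zhangli}. It decreases under the training of every node and it is convex in the parameters, although the losses are not.

\section{A Quantitative Analysis of the Price of Local Training}
\label{sec:price}
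We now turn to Question 2 for diagonal networks. We use the usual small initialization, in which each column has $w=0$ and $a_l=\alpha\le\frac12$. Put
\[
Q=\log(1/\alpha)\quad\text{if }L=2,\qquad Q=\alpha^{2-L}\quad\text{if }L\ge3 .
\]
In this section the constants do not depend on $\alpha$.

\paragraph{Communication.}
Let $n^*$ be the first round with $f(\theta_n)<\frac18$.
\begin{Theorem}
\label{th:rounds}
(i) In the setting of Theorem~\ref{th:diag}, every schedule gives $\sum_nf(\theta_n)\le CQ^L$, and hence $n^*\le CQ^L$.

(ii) For the two losses $\ell_\pm(\beta)=\frac12(\pm2\beta_1+\beta_2-1)^2$, local training to convergence needs $n^*\ge cQ^L$ rounds. One GD step per round, with a step size that depends only on $L$, gives $n^*\le CQ$.
\end{Theorem}
\begin{Proof}
We have $V(\theta_0)\le CQ$ and $V\ge\|\theta\|^2/(4L)-C$. So $R^2\le CQ$, and (i) follows from \eqref{eq:total}.

For (ii), the common minimizer is $(0,1)$. The two nodes are exchanged by flipping the sign of $w$ in column 1. So at the server, this column has $w=0$ and $a_1=\dots=a_k=s_n$. The nodes agree on column 2, which therefore keeps $\delta_l=\alpha^2$.

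Let $\xi_n$ be the integral of the residual $1-2\beta_1-\beta_2$ at node $+$ in round $n$. By induction, this residual is non-negative and $\beta_2\le1$. During the round, $z_1$ goes from $0$ to $2\xi_n$, and $z_2$ increases by $\xi_n$. The server's loss is $\frac12(1-\beta_2)^2$, so $n^*$ is the first round with $\beta_2>\frac12$. Hence $\sum_{n<n^*}\xi_n>Z$, where $Z$ is the value of $z$ at which a column with $\delta_l=\alpha^2$ reaches $\beta=\frac12$. We have
\[
Z\ge\int_0^{1/2}(\alpha^2+s^2)^{-k/2}ds\ge cQ .
\]

Let $w$ be the final value in column 1 at node $+$ in round $n$. Then
\[
s_{n+1}^2=s_n^2+w^2,\qquad ws_{n+1}^k=\tfrac12\big(1-\beta_2(\theta_{n+1})\big)\le\tfrac12 .
\]
In round $0$ this gives $2\xi_0\le Z$. If $n+1<n^*$, it gives $s_{n+1}^{2L}-s_n^{2L}\ge w^2s_{n+1}^{2k}\ge\frac1{16}$. So for $1\le n<n^*$ we have $s_n^{2L}\ge n/16$, and
\[
\xi_n\le\frac{w}{2s_n^k}\le\frac1{4s_n^{2k}}\le4n^{-1+1/L}.
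\]
Summing gives $Z\le Z/2+4L(n^*)^{1/L}$, that is, $n^*\ge(Z/8L)^L$.

With one step per round, the algorithm is GD on $f=2\beta_1^2+\frac12(1-\beta_2)^2$. Column 1 does not move. In column 2 all the $a_l$ equal some $a$, and each step multiplies $a\pm w$ by $1\pm\eta(1-\beta_2)a^{k-1}$. For small $\eta$, as long as $\beta_2\le\frac12$, induction gives $0\le w\le a\le w+\alpha\le\frac32$. Then $p=a+w$ increases by at least $\eta2^{-k}p^k$ per step, so it doubles within $1+2^kp^{1-k}/\eta$ steps. Summing over dyadic levels from $\alpha$ to $3$ shows that $\beta_2$ exceeds $\frac12$ within $CQ$ steps. For small $\eta$ it is then below $\frac32$, so $f<\frac18$.
\end{Proof}

\paragraph{Remark:} At depth $3$, the comparison is $\alpha^{-3}$ rounds against $\alpha^{-1}$. Averaging inflates the coordinate on which the nodes disagree. Each node then fits its data faster with that coordinate, which leaves less gradient for the useful one.

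\paragraph{Selected Solution.}
Let $L=2$ and $\ell_i=\frac12\|X_i\beta-y_i\|^2$. Write $p=a+w$ and $q=a-w$, so that $\beta=(p^2-q^2)/4$. All operations on vectors are coordinatewise. Local training multiplies $p$ by $e^{\xi_n^i}$ and $q$ by $e^{-\xi_n^i}$, where $\xi_n^i=-\int\nabla\ell_i\,dt$. Let $\bar\xi_n$ be the mean over the nodes, and put
\[
J^\pm=\sum_n\log\Big(\tfrac1m\sum_ie^{\pm(\xi_n^i-\bar\xi_n)}\Big).
\]
By Jensen's inequality, each term is non-negative, and it vanishes exactly in the coordinates on which all nodes agree.

\begin{Theorem}
\label{th:bias}
Under Assumption~\ref{ass:int}, the sums $J^\pm$ are finite for every schedule. The limit of model averaging equals the limit of centralized gradient flow started from $(p,q)=(\alpha e^{J^+},\alpha e^{J^-})$.
\end{Theorem}
\begin{Proof}
The partial sums of $J^++J^-$ equal $\log(p_nq_n/\alpha^2)$, which is bounded by Theorem~\ref{th:diag}. So the limit is $(\alpha e^{J^++\zeta},\alpha e^{J^--\zeta})$, where $\zeta=\sum_n\bar\xi_n$ lies in the span of the inputs. By Theorem~\ref{th:diag} with one node, the centralized flow converges to a point of the same form, with some $\zeta'$ in that span. Both predictors interpolate the data, so $\ip{\zeta-\zeta'}{\beta-\beta'}=0$. Each $\beta_j$ increases strictly with $\zeta_j$, and hence $\zeta=\zeta'$.
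\end{Proof}

Describing a limit through an effective initialization goes back to work on stochastic gradient descent~\cite{pesme,even}, where noise shrinks the initialization. Averaging enlarges it, and does so on the disputed coordinates. This can change the solution completely. In the next example, every node can fit its label with a shared feature $\beta_0$ or with a private feature $\beta_i$.

\begin{Theorem}
\label{th:threshold}
Let $m\ge3$ and $\ell_i(\beta)=\frac12(\beta_0+2\beta_i-1)^2$ on $\R^{m+1}$. Let all $T_{i,n}$ equal a fixed $T\in(0,\infty)$. Then
\[
\lim_{\alpha\to0}\beta(\theta_\infty)=
\begin{cases}
(1,0,\dots,0)&\text{if }T<\log(m-1),\\
(0,\frac12,\dots,\frac12)&\text{if }T>\log(m-1).
\end{cases}
\]
\end{Theorem}
\begin{Proof}
Here constants may depend on $T$. By symmetry, the private coordinates are equal at the server, and all nodes have the same integrated residual $\xi_n=\int_0^T(1-\beta_0-2\beta_i)\,dt$. Local training preserves the sign of the residual. While the residual is non-negative, every $p$ increases and every $q$ decreases, so averaging leaves $\beta_i$ no larger than its value at node $i$. By induction the residual stays in $[0,1]$. Thus $0\le\xi_n\le T$ and every $p$ is at most $3$.

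In round $n$, $\log p$ increases by $\xi_n$ for the shared coordinate. For the private coordinates it increases by $\psi(\xi_n)$, where
\[
\psi(\xi)=\log\frac{m-1+e^{2\xi}}m\ge\frac{2\xi}m .
\]
Let $P_n$ be the larger of the two values of $p$ at the server. Then $T-\xi_n\le C_1P_n^2$ for a constant $C_1$. Let $n_1$ be the first round with $C_1P_n^2\ge T/2$. Before $n_1$ the sequence $P_n$ grows geometrically, so $\sum_{n<n_1}(T-\xi_n)=O(1)$. From $n_1$ on, $\log P_n$ can grow by only $O(1)$, so $\sum_{n\ge n_1}\xi_n=O(1)$. Since $\psi$ is Lipschitz, the limit satisfies
\[
\log\frac{p_{\rm private}}{p_{\rm shared}}=n_1\big(\psi(T)-T\big)+O(1).
\]
Here $n_1\to\infty$ as $\alpha\to0$, and $e^{\psi(T)}-e^T=(e^T-1)(e^T-m+1)/m$. Both values of $p$ are at most $3$. So the private one tends to $0$ if $e^T<m-1$, and the shared one tends to $0$ if $e^T>m-1$. The relation $\beta_0+2\beta_i=1$ completes the proof.
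\end{Proof}

\paragraph{Remark:} The first limit is the interpolant of least $\ell_1$ norm, and it predicts correctly on a new node with its own private feature. The second memorizes the $m$ training nodes and predicts $0$ on a new one. Both have zero training loss.

\section{Conclusion}
We showed that averaging turns conservation laws of network training into monotone quantities. This gives global convergence with unlimited local training for wide two-layer linear networks, for diagonal networks of any depth, and for two-layer leaky ReLU networks on separable data. The same mechanism limits the convex picture. A common minimizer does not ensure convergence without enough width, and longer local training can cost communication and change the solution. The negative results are proved for gradient flow. The main problems left open are boundedness for general deep ReLU networks, and networks with several outputs, for which the cone we use is no longer convex.

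\end{document}
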